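\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\bs}{\mathbf s}
\newcommand{\bb}{\mathbf b}
\newcommand{\sw}{\bm{\mathsf w}}
\newcommand{\se}{\bm{\mathsf e}}
\newcommand{\su}{\bm{\mathsf u}}
\newcommand{\sv}{\bm{\mathsf v}}
\newcommand{\RTE}{\mathrm{RTE}}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Memory Limits of Distributed Optimization with Streaming Data:\\
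How Many Past Samples Must Be Kept?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning from a data stream can be posed as tracking the minimizer of a temporally weighted average of past losses. Ul Abrar, Michelusi and Larsson recently bounded the tracking error of decentralized methods in this model, for smooth, strongly convex losses on $\R^d$ whose minimizers have norm at most $C$. Their methods revisit every sample of positive weight. We study what is lost when each of $N$ agents keeps only $m$ samples and $S$ further bits. Suppose that the condition number is $\kappa\ge2$, that $Nm\ge\kappa^2$, and that no temporal weight exceeds $1/(24m)$. Then every randomized algorithm, even with unlimited computation and communication, has worst-case tracking error at least a universal constant times
\[
\frac{\kappa C}{\sqrt m}\,
\min\Big\{1,\Big(\frac{\kappa^{(d-2)_+/4}}{N(m+S)}\Big)^{1/d}\Big\}.
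\]
For uniform and discounted weights, streams fixed in advance, and $S$ of order $m\log(Nm\kappa)$, a reweighted buffer shared by the agents attains this bound up to a factor $\mathcal O(\log^{4/d}(Nm\kappa))$. We do not bound its running time. In this setting, for $d\ge2$, fixed $N$ and large $m$, the optimal error therefore scales as $\kappa^{5/4-1/(2d)}m^{-1/2-1/d}$ up to logarithms. We also analyze decentralized gradient descent with a separate buffer at each agent. As a consequence of the lower bound, an $\mathcal O(1/t)$ error under uniform weights requires memory at least linear in $t$ whenever $d\ge2$.
\end{abstract}

\section{Introduction}
Networked learning systems often receive data for far longer than they can afford to store it. A sensor or mobile device may collect a sample at every time step, yet have room for only a small replay buffer. The model that it maintains should nevertheless reflect all the relevant data collected across the network.

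Time-varying optimization measures the quality of such a model by its \emph{tracking error} (TE), the distance to the minimizer of the current objective \cite{survey}. Ul Abrar, Michelusi and Larsson \cite{source,single} take this objective to be a temporally weighted average of past losses. For decentralized gradient descent (DGD) and diffusion, they bound the TE by a step-size bias plus a term of order $1/t$ under uniform weights, or of order $1-\gamma$ under a discount factor $\gamma$. Both guarantees use the entire history at every iteration. The windowed rules in \cite{source} save memory, but they do so by changing the target. The analysis of memory constraints is left for future work in \cite{single}. We therefore ask:
\emph{How accurately can a temporally weighted minimizer be tracked when most of the samples that define it have been discarded?}

We answer this question with a lower bound for all algorithms and a buffering rule that nearly attains it. The dependence on the condition number turns out to involve the exponent $5/4-1/(2d)$. This exponent comes from the particular assumption of \cite{source}, which bounds the minimizers of the individual losses and places no other bound on the domain or on the gradients.

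\subsection{Related Work}
The guarantees of \cite{source} rest on the contraction analysis of \cite{MHT}. Continual finite-sum minimization \cite{CFSM} has the same target under uniform weights, but it counts gradient evaluations and keeps all samples accessible. Limited retention has been studied under statistical data models in \cite{marfoq,retention,drift}, and memory lower bounds for continual classification appear in \cite{CPP}. Here the stream is arbitrary, and the error is measured against its own weighted minimizer.

A second line of work summarizes a stream by a weighted subset. Reservoir sampling \cite{vitter} gives errors of order $m^{-1/2}$. Karnin and Liberty \cite{KL} obtain smaller streaming coresets from discrepancy bounds, notably for analytic losses, with guarantees on function values. Gains of the form $m^{-1/d}$ over random sampling are classical in geometric discrepancy \cite{matousek}, and related rates occur in parametric integration \cite{HS}. The closest lower bounds that we know concern the number of bits needed for streaming support vector machines and subspace sketches \cite{SVM,LLW}. Like those arguments, ours hides information at many locations and later asks for one of them. Our algorithms may, however, also keep $m$ losses exactly. To our knowledge, the resulting tradeoff between samples, bits and conditioning is new.

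Our buffering rule is a martingale walk on the weights, as in the cube method \cite{cube}. Its covariance is chosen by semidefinite programming, following the idea of sub-isotropic rounding \cite{bansal}. Our covering argument uses the parametrization of a gradient graph by the sum of point and gradient \cite{minty}, in the manner of Dudley \cite{dudley}.

\subsection{Contributions and Organization}
All results assume smooth, strongly convex losses with bounded minimizers, and streams fixed in advance.
\begin{itemize}
\item For $\kappa\ge2$, we prove a lower bound for every algorithm with $m$ samples and $S$ bits per agent. It holds for any weighting rule whose weights are at most $1/(24m)$ (Theorem~\ref{thm:lower}).
\item For uniform-shrinkage rules, which include uniform and discounted weights, we match this bound with pooled memory. The match is up to a logarithmic factor, jointly in $m,\kappa,N$ and $d$, when $Nm\ge\kappa^2$ and $S$ is of order $m\log(Nm\kappa)$ (Theorem~\ref{thm:upper}). For fixed $\kappa$, it extends to all larger $S$ (Proposition~\ref{prop:bits}).
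\item For the same rules, we show that separate buffers add a single term to the TE bounds of \cite{source}, without additional messages. This covers DGD, and diffusion with a positive semidefinite mixing matrix (Theorem~\ref{thm:dgd}).
\item We derive the memory needed to retain the rates of \cite{source} (Corollary~\ref{cor:rates}).
\end{itemize}
Section~\ref{sec:model} states the model, and Section~\ref{sec:weights} constructs sparse weights. Section~\ref{sec:alg} defines the algorithms, and Section~\ref{sec:analysis} gives the error bounds. Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\subsection{Notation}
Vectors and matrices are boldface, and sans-serif vectors are stacked over the agents. We write $\|\cdot\|$ for the Euclidean norm, $\be_j$ for the $j$-th basis vector, and $x_+=\max\{x,0\}$. The symbol $\log$ denotes the base-two logarithm. The letter $c$ denotes a positive universal constant that may change between occurrences. In particular, $c$ does not depend on $d$.

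\section{System Model and Problem Formulation}
\label{sec:model}
At each time $t\ge1$, agent $n\in\{1,\dots,N\}$ receives a loss $\ell_{n,t}:\R^d\to\R$. Given weights $a_i(t)\ge0$ with $\sum_{i\le t}a_i(t)=1$, the target is
\begin{equation}
\overline\bw_t^*\triangleq\arg\min_{\bw}\overline F_t(\bw),\qquad
\overline F_t\triangleq\frac1N\sum_{n=1}^N\sum_{i=1}^t a_i(t)\,\ell_{n,i}.
\end{equation}
We use the hypotheses of \cite{source}.
\begin{Ass}
\label{ass:main}
Every loss is $L$-smooth and $\mu$-strongly convex, and its minimizer has norm at most $C$.
\end{Ass}
Such losses, and streams of them, are called \emph{admissible}. Streams do not depend on an algorithm's random choices. With $\kappa\triangleq L/\mu$, our bounds are expressed through
\begin{equation}
\rho(x)\triangleq\min\Big\{1,\Big(\frac{\kappa^{(d-2)_+/4}}{x}\Big)^{1/d}\Big\},
\qquad \Gamma\triangleq\log^3(2N\kappa).
\end{equation}
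Note that $\rho(x)\ge\rho(Ax)\ge A^{-1/d}\rho(x)$ for $A\ge1$.

A \emph{uniform-shrinkage rule} \cite{source} has $a_i(t)=\beta_i\prod_{k=i+1}^t(1-\beta_k)$, where $\beta_1=1$ and $\beta_t\in(0,1)$ for $t\ge2$. Uniform weights correspond to $\beta_t=1/t$, and discounted weights to $\beta_t=(1-\gamma)/(1-\gamma^t)$.

\section{Sparse Temporal Weights for Streaming Losses}
\label{sec:weights}
We first construct random weights with at most $m$ nonzero entries that imitate a uniform-shrinkage rule. In this section we rescale so that $L=C=1$, and we shift each loss so that its minimum is zero.

\subsection{Covering the possible minimizers}
For a convex combination $F$ of admissible losses, define $V_F(\bw)\triangleq1+\bw^\top\nabla F(\bw)$. Since $F\ge0$ and $F(\mathbf 0)\le1/2$, strong convexity and smoothness give
\begin{equation}
V_F(\bw)\ge\frac12+F(\bw)+\frac{\|\bw\|^2}{2\kappa},\qquad
\|\nabla F(\bw)\|^2\le2F(\bw)\le2V_F(\bw).
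\label{eq:V}
\end{equation}
The map $F\mapsto V_F$ preserves convex combinations, and $V_F=1$ at the minimizer of $F$. In particular, $\|\overline\bw_t^*\|\le\sqrt\kappa$. The next lemma counts how many essentially different points a sublevel set of $V_F$ contains.

\begin{lemma}
\label{lem:cover}
Let $H\ge1$ and $0<\delta\le1$. The set $\{\bw:V_F(\bw)\le H\}$ can be partitioned into at most $(c/\delta)^d\kappa^{(d-2)_+/4}\log^2(2\kappa)$ cells such that any two points of a cell satisfy
\[
(\nabla F(\bw)-\nabla F(\bw'))^\top(\bw-\bw')\le\delta^2H.
\]
\end{lemma}
The exponent has a geometric meaning. Where $\bw$ and $\nabla F(\bw)$ are both large, they are almost orthogonal, like a boundary ray of a convex cone and its normal. Such rays form a $(d-2)$-dimensional family, which must be resolved at angular scale $\kappa^{-1/4}$.

The covering yields directions in which weights can move with little effect on the gradient.
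\begin{lemma}
\label{lem:balance}
There is a universal $c_0$ with the following property. For any $k\ge2$ admissible losses $\ell_1,\dots,\ell_k$, there is a nonzero $k\times k$ matrix $\mat U\succeq0$ with $\mat U\bm1=\mathbf 0$ such that, for all $\|\bw\|\le\sqrt{N\kappa}$,
\begin{equation}
\sum_{i,j}U_{ij}\nabla\ell_i(\bw)^\top\nabla\ell_j(\bw)
\le c_0\,\rho(k/\Gamma)^2\sum_iU_{ii}V_{\ell_i}(\bw).
\label{eq:balance}
\end{equation}
\end{lemma}

\subsection{The balanced reservoir}
Consider one stream $\ell_1,\ell_2,\dots$, an integer $m\ge1$, and the threshold $\tau\triangleq2/m$. The \emph{balanced reservoir} maintains weights $b_i(t)\ge0$ and stores only the losses of positive weight. When $\ell_t$ arrives, it multiplies the old weights by $1-\beta_t$ and gives $\ell_t$ the weight $\beta_t$. While $m+1$ weights are positive, it repeats the following \emph{move}.
\begin{enumerate}
\item Apply Lemma~\ref{lem:balance} to the losses indexed by $\mathcal J=\{i:0<b_i<\tau\}$. Write $\mat U=\sum_j\bu_j\bu_j^\top$ with nonzero $\bu_j\perp\bm1$.
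\item Let $s_j^\pm>0$ be the largest numbers with $\bb_{\mathcal J}\pm s_j^\pm\bu_j\in[0,\tau]^{\mathcal J}$. Draw $j$ with probability proportional to $1/(s_j^+s_j^-)$.
\item Add $s_j^+\bu_j$ to $\bb_{\mathcal J}$ with probability $s_j^-/(s_j^++s_j^-)$. Otherwise subtract $s_j^-\bu_j$.
\end{enumerate}
A move preserves the total weight, has mean zero, and has covariance proportional to $\mat U$. At most $m/2$ weights are at least $\tau$, so $|\mathcal J|\ge m/2+1$, and hence $|\mathcal J|\ge2$, before each move. Each move removes an index from $\mathcal J$, so the loop terminates.

\begin{prop}
\label{prop:reservoir}
For every $t$ we have $\E b_i(t)=a_i(t)$. Moreover, for every fixed $\bw$ with $\|\bw\|\le\sqrt{N\kappa}$,
\[
\E\Big\|\sum_{i\le t}(b_i(t)-a_i(t))\nabla\ell_i(\bw)\Big\|^2
\le\frac{c\,\rho(m/\Gamma)^2}{m}\sum_{i\le t}a_i(t)V_{\ell_i}(\bw).
\]
\end{prop}

\section{Algorithms and Performance Metrics}
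\label{sec:alg}
Fix integers $m\ge1$ and $S\ge0$. Between time steps, an \emph{$(m,S)$-tracker} retains a set of at most $Nm$ losses and a string of $NS$ bits. A retained loss is known exactly, as a function. Everything else, including weights, multiplicities and iterates, must be encoded in the string.

At time $t$, the tracker sees its memory, the $N$ new losses, the value of $t$, and a random tape. It outputs $\sw_t\in\R^{Nd}$, writes a new string, and chooses which of the retained and new losses to keep. Memory is pooled, and neither computation nor communication within a step is restricted. Lower bounds for trackers therefore apply on every graph and for every iteration budget.

We also consider the methods of \cite{source}, in exact arithmetic. Let $\mat M$ be a symmetric mixing matrix with $\mat M\bm1=\bm1$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Put $\lambda_*=\max_{j\ge2}|\lambda_j|$, with $\lambda_*=0$ if $N=1$, and put $\overline{\mat M}=\mat M\otimes\mat I_d$. Starting from a fixed $\sw_0$, the agents apply at time $t$ the map
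\begin{equation}
\phi_t(\sw)=\overline{\mat M}\sw-\eta\overline{\mat Z}\nabla\overline f_t(\sw),\qquad
\overline f_t(\sw)=\sum_n\sum_{i\le t}a_i(t)\ell_{n,i}(\bw_n),
\label{eq:phi}
\end{equation}
$E\ge1$ times. DGD has $\overline{\mat Z}=\mat I$ and $0<\eta\le(1+\lambda_N)/(L+\mu)$. Diffusion has $\overline{\mat Z}=\overline{\mat M}$ and $0<\eta\le2/(L+\mu)$.

In the \emph{buffered} versions, each agent runs an independent balanced reservoir and uses its weights in place of $a_i(t)$. We denote the resulting objective and map by $\widehat f_t$ and $\widehat\phi_t$. Under the stated step sizes, a map of the form \eqref{eq:phi} is a $(1-\eta\mu)$-contraction whenever the local objectives are $L$-smooth and $\mu$-strongly convex \cite[Lemma~1]{source}, \cite{MHT}. This applies to both $\phi_t$ and $\widehat\phi_t$.

Because the algorithms are randomized, we measure performance by
\[
\mathrm{TE}(t)\triangleq\|\sw_t-\bm1_N\otimes\overline\bw_t^*\|,\qquad
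\RTE(t)\triangleq\big(\E\,\mathrm{TE}(t)^2\big)^{1/2},\qquad
\mathrm{ATE}\triangleq\limsup_{t\to\infty}\RTE(t).
\]

\section{Tracking Error Analysis}
\label{sec:analysis}
\subsection{A family of hard losses}
The lower bound uses losses that carry one hidden sign at each of $K$ sites arranged along a cone. Near each site their curvature is only $\mu$. Later \emph{probe} losses can move the target to any one site, where its exact position reveals the weighted average of the signs.

\begin{lemma}
\label{lem:hard}
Let $\kappa\ge2$, and rescale so that $L-\mu=1$ and $C$ equals a sufficiently large universal constant. For every integer $K\ge1$, there are a radius $r\ge c\rho(K)$ and vectors $\bx_k,\bg_k,\by_k$, $k=1,\dots,K$, with $1\le\|\by_k\|\le3/2$, that have the following property. For all $\theta\in(0,r]$ and $\omega\in[1/4,1/2]$, there are admissible losses $\ell_{\bm\sigma}$, $\bm\sigma\in\{-1,0,1\}^K$, and $\psi_1,\dots,\psi_K$ such that, whenever $\|\bw-\bx_k\|\le r$,
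\begin{align}
\nabla\ell_{\bm\sigma}(\bw)&=\mu\bw+\bg_k+\theta\sigma_k\by_k,\label{eq:hard}\\
\nabla\psi_k(\bw)&=\mu\bw-\big(\mu\bx_k+(1-\omega)\bg_k\big)/\omega.\label{eq:probe}
\end{align}
\end{lemma}

\subsection{The lower bound}
A tracker can keep only a fraction of these losses. If $K$ is large, its bits cannot describe the discarded signs at most of the sites. This gives the main theorem.

\begin{theorem}
\label{thm:lower}
Let $\kappa\ge2$, and suppose that $\max_ia_i(T)\le1/(24m)$. For every $(m,S)$-tracker there is an admissible stream on which
\begin{equation}
\RTE(T)\ge\E\,\mathrm{TE}(T)\ge
c\,C\min\Big\{\sqrt N,\frac{\kappa}{\sqrt m}\Big\}\,\rho\big(N(m+S)\big).
\label{eq:lower}
\end{equation}
Furthermore, suppose that the condition on the weights holds for all large $T$, and that $a_i(T)\to0$ for each fixed $i$. Then a single admissible stream has $\mathrm{ATE}$ at least the right-hand side of \eqref{eq:lower}.
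\end{theorem}

\subsection{Tracking error guarantees}
One balanced reservoir for the whole network, with suitably rounded weights, nearly attains this bound.
\begin{theorem}
\label{thm:upper}
Let $S_0\triangleq\lceil c_1m\log(2Nm\kappa)\rceil$, where $c_1$ is a sufficiently large universal constant. For every uniform-shrinkage rule there is an $(m,S_0)$-tracker such that, on every admissible stream and for all $t$,
\[
\RTE(t)\le c\,\frac{\kappa C}{\sqrt m}\,\rho(Nm/\Gamma).
\]
\end{theorem}
Suppose that the conditions of both theorems hold, with $S=S_0$ and $Nm\ge\kappa^2$. The two bounds then differ by a factor of at most $c\log^{4/d}(2Nm\kappa)$. If also $d\ge2$ and $Nm\ge\kappa^{(d-2)/4}$, the minimax value of $\RTE/\sqrt N$ is, up to this factor,
\[
C\,\kappa^{\frac54-\frac1{2d}}\,(Nm)^{-\frac12-\frac1d}.
\]
For fixed $\kappa$, the exponent of $S$ in \eqref{eq:lower} is also optimal. This follows from a control-variate argument in the spirit of \cite{HS}.
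\begin{prop}
\label{prop:bits}
For every uniform-shrinkage rule and every $S\ge S_0$, there is an $(m,S)$-tracker such that, on every admissible stream and for all $t$,
\[
\RTE(t)\le c\,\frac{\kappa^{5/2}C}{\sqrt m}\Big(\frac{\log(2NS\kappa)}{NS}\Big)^{1/d}.
\]
\end{prop}

We next return to decentralized methods. Let $\widetilde\sw_t$ be the fixed point of the full-memory map $\phi_t$, let $\alpha=(1-\eta\mu)^E$, and define
\[
\mathcal B(t)\triangleq\alpha^t\|\sw_0-\widetilde\sw_1\|
+\sum_{i=1}^{t-1}\alpha^{t-i}\|\widetilde\sw_{i+1}-\widetilde\sw_i\|
+\|\widetilde\sw_t-\bm1_N\otimes\overline\bw_t^*\|.
\]
Theorems~1 and~2 of \cite{source} are proved by bounding this deterministic quantity. They therefore carry over to the buffered methods with one additional term.
\begin{theorem}
\label{thm:dgd}
Consider a uniform-shrinkage rule and an admissible stream. Buffered DGD, and buffered diffusion with $\mat M\succeq0$, satisfy for all $t$ and $E$
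\[
\RTE(t)\le\mathcal B(t)+\varepsilon_m\Big(1+\frac{2\eta L\sqrt N}{1-\lambda_*}\Big),
\qquad \varepsilon_m\triangleq c\,\frac{\kappa C}{\sqrt m}\,\rho(m/\Gamma).
\]
\end{theorem}
When $\eta L\sqrt N\le1-\lambda_*$, the added term is at most $cN^{1/d}$ times the pooled bound of Theorem~\ref{thm:upper}.

\subsection{Uniform, discounted and windowed weights}
Let $T$ denote the current time for uniform weights, $1/(1-\gamma)$ for discounted weights, and the window length for windowed-uniform weights. By the \emph{error} we mean $\RTE(T)$ in the first case and $\mathrm{ATE}$ in the other two. When the bias vanishes, as it does for diffusion with exact averaging, \cite{source} gives an error $\mathcal O(1/T)$ in each case.

\begin{corollary}
\label{cor:rates}
Fix $N,d,C$ and $\kappa\ge2$, and let $T\to\infty$. Suppose that $(m,S)$-trackers, with $m$ and $S$ depending on $T$, have error $\mathcal O(1/T)$ uniformly over admissible streams.
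\begin{itemize}
\item If $d=1$, then $m+S=\Omega(T^{2/3})$.
\item If $d\ge2$, then $m+S=\Omega(T)$.
\item If $d\ge3$ and $m<T/24$, then $S=\Omega(T^{d/2})$.
\end{itemize}
For $d=1$ and uniform or discounted weights, $m=\lceil T^{2/3}\rceil$ and $S=\mathcal O(m\log m)$ suffice.
\end{corollary}
Indeed, if $m<T/24$, then Theorem~\ref{thm:lower} forces $m^{1/2}(m+S)^{1/d}=\Omega(T)$, which gives the three claims. The last statement follows from Theorem~\ref{thm:upper}.

\begin{remark}
At coarser accuracy, a window can be a wasteful substitute for discounting. Suppose that the last $m$ losses are $\frac\mu2\|\bw-C\be_1\|^2$ and all earlier ones are $\frac\mu2\|\bw+C\be_1\|^2$. The distance between the windowed and discounted minimizers tends to $2C\gamma^m$ as the history grows. Accuracy $\epsilon$ thus needs a window with $m\ge\ln(2C/\epsilon)/\ln(1/\gamma)$, which diverges as $\gamma\to1$. For fixed $N,d,C$ and $\kappa$, the balanced reservoir needs only $m=\mathcal O(\epsilon^{-2d/(d+2)})$, uniformly in $\gamma$.
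\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We proved a lower bound on the tracking error of every algorithm with a limited number of stored samples and bits. For uniform-shrinkage rules and pooled memory, it is tight up to logarithms in the regimes of Theorem~\ref{thm:upper} and Proposition~\ref{prop:bits}. In dimension at least two, and for $\kappa\ge2$, the rates of \cite{source} cannot be retained with memory sublinear in the effective horizon.

Several questions remain open. The dependence on $\kappa$ is not determined when $Nm<\kappa^2$ or when $S$ is much larger than $S_0$. Our guarantee for separate buffers loses a factor of up to $N^{1/d}$. The upper bounds do not cover windowed targets or streams that react to the iterates. Finally, each move of the reservoir solves a semidefinite feasibility problem with infinitely many constraints, and we have not given an efficient implementation.

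\appendix

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
To each $\bw$ in the set, associate the pair $\bx=\bw/\sqrt H$, $\by=\nabla F(\bw)/\sqrt H$. By \eqref{eq:V} and the convexity inequality $\nabla F(\bw)^\top\bw'\le F(\bw')-F(\bw)+\nabla F(\bw)^\top\bw$, any two such pairs satisfy
\begin{equation}
\|\bx\|\le\sqrt{2\kappa},\qquad\|\by\|\le\sqrt2,\qquad
|\bx^\top\by|\le1,\qquad\by^\top\bx'\le2.
\label{eq:pairs}
\end{equation}

$\bullet$ \underline{\textit{Round sets:}}
Call a set of pairs \emph{round} if some symmetric positive definite $\mat A$ gives $\|\mat A\bx\|,\|\mat A^{-1}\by\|\le48$ throughout the set. The vectors $\mat A\bx+\mat A^{-1}\by$ can then be covered by at most $(193/\delta)^d$ balls of radius $\delta$. Two pairs in the same ball satisfy
\[
(\bx-\bx')^\top(\by-\by')\le\tfrac14\|\mat A(\bx-\bx')+\mat A^{-1}(\by-\by')\|^2\le\delta^2.
\]
It therefore suffices to split all pairs into at most $c\,17^d\kappa^{(d-2)_+/4}\log^2(2\kappa)$ round sets.

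$\bullet$ \underline{\textit{Dyadic classes:}}
Let $a$ and $b$ be the least integer powers of two with $a\ge\max\{\|\bx\|,1\}$ and $b\ge\max\{\|\by\|,\kappa^{-1/2}\}$. Then $a\le2\sqrt{2\kappa}$ and $b\le2$, so there are at most $c\log^2(2\kappa)$ classes $(a,b)$. A class with $ab\le16$ is round, with $\mat A=\sqrt{b/a}\,\mat I$.

Now fix a class with $ab>16$. Its members have $\|\bx\|>a/2$ and $\|\by\|>b/2$. Put $\epsilon=8/(ab)\in[\kappa^{-1/2},1/2)$, and let hats denote unit vectors. By \eqref{eq:pairs},
\begin{equation}
|\hat\bx^\top\hat\by|\le\epsilon/2,\qquad\hat\by^\top\hat\bx'\le\epsilon
\label{eq:unit}
\end{equation}
within the class. The class is thus empty if $d=1$, so assume $d\ge2$.

$\bullet$ \underline{\textit{Counting directions:}}
Choose a maximal family of \emph{centers} in the class whose vectors $(\hat\bx,\hat\by)\in\R^{2d}$ are pairwise more than $5\sqrt\epsilon$ apart. Take two centers and $p,q,p',q'\in[1,2]$. We have $\|p\hat\bx-p'\hat\bx'\|^2=(p-p')^2+pp'\|\hat\bx-\hat\bx'\|^2\ge\|\hat\bx-\hat\bx'\|^2$, and likewise for $\hat\by$. By \eqref{eq:unit}, $(p\hat\bx-p'\hat\bx')^\top(q\hat\by-q'\hat\by')\ge-12\epsilon$. Hence
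\[
\|(p\hat\bx+q\hat\by)-(p'\hat\bx'+q'\hat\by')\|^2>25\epsilon-24\epsilon=\epsilon.
\]
Let $(p,q)$ range over a grid of spacing $\sqrt\epsilon$ in $[1,2]^2$. Each center then produces at least $1/\epsilon$ points $p\hat\bx+q\hat\by$, which are $\sqrt\epsilon/2$-separated because $|\hat\bx^\top\hat\by|\le1/4$. The points from all centers form a $\sqrt\epsilon/2$-separated subset of the ball of radius $4$. Comparing volumes, the number of centers is at most $\epsilon(17/\sqrt\epsilon)^d\le17^d\kappa^{(d-2)/4}$.

$\bullet$ \underline{\textit{Each group is round:}}
Assign each pair to a center $(\hat\bx_0,\hat\by_0)$ within distance $5\sqrt\epsilon$. Then
\[
\hat\by_0^\top\hat\bx+\hat\by^\top\hat\bx_0
=\hat\bx^\top\hat\by+\hat\bx_0^\top\hat\by_0-(\hat\bx-\hat\bx_0)^\top(\hat\by-\hat\by_0)\ge-14\epsilon.
\]
Both terms on the left are at most $\epsilon$, so both have absolute value at most $15\epsilon$. Choose orthonormal coordinates in which $\be_1=\hat\bx_0$, $\hat\by_0\in\mathrm{span}\{\be_1,\be_2\}$, and $\|\be_2-\hat\by_0\|\le\epsilon$. The first two coordinates of $\hat\bx$ are bounded in absolute value by $1$ and $16\epsilon$, and those of $\hat\by$ by $16\epsilon$ and $1$. The remaining coordinates of each have norm at most $5\sqrt\epsilon$. With $\mat A=\sqrt{b/a}\,\mathrm{diag}(\sqrt\epsilon,1/\sqrt\epsilon,1,\dots,1)$, both $\|\mat A\bx\|$ and $\|\mat A^{-1}\by\|$ are at most $\sqrt{282\,ab\,\epsilon}<48$.
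\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
The set $\{\mat U\succeq0:\tr\mat U=1,\ \mat U\bm1=\mathbf 0\}$ is compact and convex, and \eqref{eq:balance} is linear and homogeneous in $\mat U$. By compactness, it suffices to treat finitely many points $\bw$. By the minimax theorem, it then suffices to satisfy the average of \eqref{eq:balance} under an arbitrary finitely supported distribution $\nu$ of $\bw$.

Choose $u_i>0$ proportional to $1/\E_\nu V_{\ell_i}$, with $\sum_iu_i=1$. Put $F=\sum_iu_i\ell_i$ and $\overline V=\E_\nu V_F$. Then $u_i\E_\nu V_{\ell_i}=\overline V/k$ for all $i$. On the ball in question, $1/2\le V_F\le3N\kappa$.

Let $\delta=c_2(\Gamma\kappa^{(d-2)_+/4}/k)^{1/d}$. If $\delta\le1$, apply Lemma~\ref{lem:cover} for each $H=1,2,4,\dots$ below $6N\kappa$, and let $\mathcal Z$ contain one point of each nonempty cell. For a large enough universal $c_2$, we have $|\mathcal Z|\le k/(4d)$. If $\delta>1$, let $\mathcal Z$ be empty.

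Let $\mat D=\mathrm{diag}(u_i)$, and let $\mat G(\bw)$ be the $k\times d$ matrix with rows $\nabla\ell_i(\bw)^\top$. Let $\mat P$ be the orthogonal projector whose kernel is spanned by $\mat D^{1/2}\bm1$ and the columns of $\mat D^{1/2}\mat G(\bz)$, $\bz\in\mathcal Z$. Its rank is at least $k-1-\lfloor k/4\rfloor\ge k/2$. The matrix $\mat U=\mat D^{1/2}\mat P\mat D^{1/2}$ satisfies $\mat U\bm1=\mathbf 0$ and
\begin{equation}
\sum_iU_{ii}\E_\nu V_{\ell_i}=\frac{\overline V}{k}\tr\mat P\ge\frac{\overline V}{2}.
\label{eq:diag}
\end{equation}
The left side of \eqref{eq:balance} is the squared Frobenius norm $\|\mat P\mat D^{1/2}\mat G(\bw)\|_{\rm F}^2$. By \eqref{eq:V}, it is at most $2V_F(\bw)$. If $\delta\le1$, choose a level with $V_F(\bw)\le H\le2V_F(\bw)$, and let $\bz\in\mathcal Z$ lie in the cell of $\bw$ at that level. Subtracting $\mat G(\bz)$ and using cocoercivity of the gradients gives
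\[
\|\mat P\mat D^{1/2}\mat G(\bw)\|_{\rm F}^2
\le\sum_iu_i\|\nabla\ell_i(\bw)-\nabla\ell_i(\bz)\|^2
\le(\nabla F(\bw)-\nabla F(\bz))^\top(\bw-\bz)\le2\delta^2V_F(\bw).
\]
The $\nu$-average of the left side is therefore at most $2\min\{1,\delta^2\}\overline V$. Comparing with \eqref{eq:diag} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reservoir}]
Put $\Delta_i=b_i-a_i$. An arrival multiplies $\bm\Delta$ by $1-\beta_t$ and appends a zero. A move adds an increment of conditional mean zero. Hence $\E\bm\Delta=\mathbf 0$. Consider
\[
\Psi=\Big\|\sum_i\Delta_i\nabla\ell_i(\bw)\Big\|^2
-4c_0\,\rho(m/\Gamma)^2\sum_i\Delta_i^2V_{\ell_i}(\bw),
\]
which is initially zero. An arrival multiplies $\Psi$ by $(1-\beta_t)^2$. A move has covariance proportional to $\mat U$, and $\rho(|\mathcal J|/\Gamma)\le2\rho(m/\Gamma)$. By \eqref{eq:balance}, it does not increase $\Psi$ in conditional expectation. There are at most $m+1$ moves per arrival, so $\E\Psi\le0$ at every time.

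Finally, arrivals and moves preserve the inequality $0\le b_i\le\tau+a_i$. Thus $\E\Delta_i^2=\E b_i^2-a_i^2\le\tau a_i$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Put $R=\sqrt{\kappa-1}\ge1$, so that $\mu=R^{-2}$. Let $\delta=\min\{1,(R^{(d-2)_+/2}/K)^{1/d}\}$ and $r=\delta/100$. Since $\kappa-1\ge\kappa/2$, we have $r\ge c\rho(K)$.

$\bullet$ \underline{\textit{The sites:}}
For $d\ge2$, choose $K$ triples $(p_j,q_j,\bv_j)\in[1,2]^2\times\R^{d-2}$, with $\|\bv_j\|\le1$, such that
\[
D_{jk}^2\triangleq(p_j-p_k)^2+(q_j-q_k)^2+R\|\bv_j-\bv_k\|^2\ge\delta^2\qquad(j\ne k).
\]
A grid in $[1,2]^2$ and a maximal packing of the ball provide at least $\delta^{-2}(\sqrt R/\delta)^{d-2}\ge K$ such triples. Define
\[
\by_j=\big(-\tfrac12\|\bv_j\|^2,\ \bv_j,\ -1\big),\quad
\bz_j=Rp_j\big(1,\ \bv_j,\ \tfrac12\|\bv_j\|^2\big)-q_j\be_d,\quad
\bg_j=q_j\by_j+\frac{p_j}{R}\be_1.
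\]
For $d=1$, take $\delta$-separated $q_j\in[1,2]$, omit $\bv_j$, and set $p_j=0$, $\by_j=-1$ and $\bz_j=\bg_j=-q_j$. In both cases let $\bx_j=\bz_j+\bg_j$. Direct calculation gives
\begin{equation}
\by_j^\top\bz_k=q_k-\tfrac R2p_k\|\bv_j-\bv_k\|^2,\qquad
\bg_j^\top\bz_k=p_jp_k+q_jq_k-\tfrac R2q_jp_k\|\bv_j-\bv_k\|^2.
\label{eq:inner}
\end{equation}
Moreover, $1\le\|\by_j\|\le3/2$, $1\le\|\bg_j\|\le5$, and $\|\bx_j\|\le10R$. Since $\|\by_j-\by_k\|\le\sqrt2\|\bv_j-\bv_k\|$, we also have $\|\bg_j-\bg_k\|\le4D_{jk}$.

$\bullet$ \underline{\textit{Affine pieces:}}
For $\sigma\in\{-1,0,1\}$, let
\[
h_j^\sigma(\bw)=\tfrac12(p_j^2+q_j^2)+(\bg_j+\theta\sigma\by_j)^\top(\bw-\bz_j).
\]
Fix $j\ne k$ and write $D=D_{jk}$. By \eqref{eq:inner}, $h_k^0(\bz_k)-h_j^0(\bz_k)\ge D^2/2$ and $|\by_j^\top(\bz_k-\bz_j)|\le D+D^2$. For $\|\bu\|\le3r$ and all $\sigma,\sigma'$, it follows that
\[
h_k^\sigma(\bz_k+\bu)-h_j^{\sigma'}(\bz_k+\bu)\ge\tfrac12D^2-12rD-r(D+D^2)-9r^2>0,
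\]
because $r\le\min\{D,1\}/100$. In addition, $h_k^\sigma(\bz_k+\bu)\ge\frac12-18r>0$ and $h_j^\sigma(\mathbf 0)=-\frac12(p_j^2+q_j^2)-\theta\sigma q_j<0$.

$\bullet$ \underline{\textit{The losses:}}
For a finite convex function $h$, the Moreau envelope $(\env h)(\bw)=\min_{\bx}\{h(\bx)+\frac12\|\bw-\bx\|^2\}$ is convex and $1$-smooth. Its gradient at $\bw$ equals $\bg$ if and only if $\bg\in\partial h(\bw-\bg)$. If $h\ge0$, then $0\le\env h\le h$. Define
\[
\ell_{\bm\sigma}=\tfrac\mu2\|\cdot\|^2+\env\max\{0,h_1^{\sigma_1},\dots,h_K^{\sigma_K}\}.
\]
This loss is $\mu$-strongly convex, $L$-smooth, nonnegative, and zero at the origin. It is therefore admissible. If $\|\bw-\bx_k\|\le r$, then $\bw-\bg_k-\theta\sigma_k\by_k$ is within $3r$ of $\bz_k$, where the $k$-th piece attains the maximum. This proves \eqref{eq:hard}.

$\bullet$ \underline{\textit{The probes:}}
Put $\bs_k=-(\mu\bx_k+(1-\omega)\bg_k)/\omega$, and define
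\[
A_k(\bw)=\bs_k^\top(\bw-\bx_k)+\|\bs_k\|^2+\|\bs_k\|,\qquad
\psi_k=\tfrac\mu2\|\cdot\|^2+\env\max\{0,A_k\}.
\]
We have $0\le\bg_k^\top\bx_k=p_k^2+q_k^2+\|\bg_k\|^2\le33$. Hence $-\bs_k^\top\bg_k\ge\|\bg_k\|^2$, and so $\|\bs_k\|\ge1$. Also $\|\bs_k\|\le60$ and $|\bs_k^\top\bx_k|\le4(100+33)$. For $\|\bw-\bx_k\|\le r$, we get $A_k(\bw-\bs_k)\ge(1-r)\|\bs_k\|>0$, which proves \eqref{eq:probe}.

The function $A_k$ vanishes at a point $\bw^\circ$ of norm $|A_k(\mathbf 0)|/\|\bs_k\|\le600$. There $\psi_k(\bw^\circ)=\frac\mu2\|\bw^\circ\|^2$, while $\psi_k\ge\frac\mu2\|\cdot\|^2$ everywhere. The minimizer of $\psi_k$ thus has norm at most $600$, and we may take $C=600$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the scaling of Lemma~\ref{lem:hard}, and put
\[
\bar m=Nm,\qquad K=400N(m+S),\qquad u=\frac1{24\sqrt{\bar m}},\qquad
\theta=r\min\Big\{1,\frac{\mu\sqrt{\bar m}}3\Big\}.
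\]
To prove both claims together, we allow an arbitrary fixed admissible prefix of $t_0\ge0$ steps, of total weight $\pi_0=\sum_{i\le t_0}a_i(T)\le1/4$.

$\bullet$ \underline{\textit{The stream:}}
Each sample has weight $a_i(T)/N\le1/(24\bar m)$ in $\overline F_T$. List the samples after the prefix in time order, and greedily form $3\bar m$ consecutive blocks of weights $\pi_b\in[1/(24\bar m),1/(12\bar m))$. Their total weight is less than $1/4$. All samples of block $b$ equal $\ell_{\bm\sigma_b}$, where the $\bm\sigma_b$ are independent and uniform in $\{-1,1\}^K$.

Continue with the loss $\ell_{\mathbf 0}$ through the first time $t_1$ at which the cumulative weight reaches $1/2$. The remaining weight $\omega$ lies in $[1/4,1/2]$. After time $t_1$, all samples equal $\psi_k$, where $k$ is independent and uniform in $\{1,\dots,K\}$.

$\bullet$ \underline{\textit{The target:}}
Let $Y_k=\sum_{b=1}^{3\bar m}\pi_b\sigma_{b,k}$. Let $\bw^\dagger$ be the minimizer of the objective obtained from $\overline F_T$ by replacing the prefix with copies of $\ell_{\mathbf 0}$. By \eqref{eq:hard} and \eqref{eq:probe}, that objective has gradient $\mu(\bw-\bx_k)+\theta Y_k\by_k$ for $\|\bw-\bx_k\|\le r$. By the choice of $\theta$,
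\begin{equation}
|Y_k|\le48u\quad\Longrightarrow\quad\bw^\dagger=\bx_k-(\theta/\mu)Y_k\by_k.
\label{eq:target}
\end{equation}
Since $\E Y_k^2\le12u^2$, the condition in \eqref{eq:target} fails with probability at most $1/192$. Also, $\|\bw^\dagger\|\le\sqrt\kappa C$, so admissible losses have gradients of norm at most $2L\sqrt\kappa C$ there. Strong convexity then gives $\|\overline\bw_T^*-\bw^\dagger\|\le4\kappa^{3/2}C\pi_0$.

$\bullet$ \underline{\textit{What the tracker knows:}}
Fix the random tape, and hence the memory at time $t_0$. Describe the memory at time $t_1$ by a \emph{label}. The label lists the bit string, the retained prefix losses, whether $\ell_{\mathbf 0}$ is retained, and a set $I$ of at most $\bar m$ blocks that supply the other retained losses. The retained prefix losses are among those held at time $t_0$, so the number of labels is at most $2^{NS+\bar m+1+3\bar m}\le e^{K/80}$.

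The output at time $T$ is determined by the label, the vectors $(\bm\sigma_b)_{b\in I}$, and $k$. For combinations that do not describe a valid memory, define it to be zero. Let $\bw$ be the average of the $N$ output blocks, and set
\[
\widehat Y_k=-\frac\mu\theta\,\frac{\by_k^\top(\bw-\bx_k)}{\|\by_k\|^2}.
\]

Now fix a label, whether or not it is the one that occurs. Let $X$ be the number of indices $k$ with $|\widehat Y_k-Y_k|\ge u$ for this label. Given $(\bm\sigma_b)_{b\in I}$, all the $\widehat Y_k$ are constants. The sums $W_k=\sum_{b\notin I}\pi_b\sigma_{b,k}$ are independent and symmetric, with $\E W_k^2\ge2u^2$ and $\E W_k^4\le3(\E W_k^2)^2$. The Paley--Zygmund inequality gives $\Pr(W_k\ge u)=\Pr(W_k\le-u)\ge1/24$. Each index is therefore counted independently, with conditional probability at least $1/24$. It follows that
\[
\E e^{-X}\le\Big(1-\frac{1-e^{-1}}{24}\Big)^K\le e^{-K/40}.
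\]
By Jensen's inequality,
\[
\E\min_{\rm labels}X\ge-\ln\sum_{\rm labels}\E e^{-X}\ge\frac K{40}-\frac K{80}=\frac K{80}.
\]
For the label that occurs and the random $k$, we conclude that $|\widehat Y_k-Y_k|\ge u$ with probability at least $1/80$.

$\bullet$ \underline{\textit{The error:}}
With probability at least $1/80-1/192\ge1/160$, this event holds together with $|Y_k|\le48u$. Then \eqref{eq:target} gives $\|\bw-\bw^\dagger\|\ge\theta u/\mu$. Since $\mathrm{TE}(T)\ge\sqrt N\|\bw-\overline\bw_T^*\|$, averaging over the tape yields
\begin{equation}
\E\,\mathrm{TE}(T)\ge\sqrt N\Big(\frac{r}{3840}
\min\Big\{\frac{\kappa-1}{\sqrt{\bar m}},\frac13\Big\}-4\kappa^{3/2}C\pi_0\Big).
\label{eq:final}
\end{equation}
Some deterministic choice of the signs and of $k$ satisfies the same bound. Taking $t_0=0$, using $r\ge c\rho(N(m+S))$, and undoing the scaling proves \eqref{eq:lower}.

For the second claim, $\pi_0\to0$ as $T\to\infty$ for any fixed prefix. Every finite stream can therefore be extended to a later time $T$ at which the negative term in \eqref{eq:final} is at most half the positive term. Repeating this extension indefinitely gives the required stream.
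\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $L=C=1$ and $\bar m=Nm$. Process the $N$ losses of time $t$ one after another, with shrinkage coefficients $(\beta_t/N)/(1-\beta_t+n\beta_t/N)$, $n=1,\dots,N$. This produces the weights $a_i(t)/N$ at the end of each step. We may thus consider a single stream with $\bar m$ slots, for which we reuse the symbols $a_i$ and $\beta_i$. Here $\tau=2/\bar m$.

Fix a time $t$, and let $\bg_i=\nabla\ell_i(\overline\bw_t^*)$ and $V_i=V_{\ell_i}(\overline\bw_t^*)$. Then $\|\bg_i\|\le2\sqrt\kappa$ and $V_i\le3\kappa$. At time $t$ we have $\sum_ia_i\bg_i=\mathbf 0$ and $\sum_ia_iV_i=1$. We use a balanced reservoir with two modifications that keep its precision finite. Put $\zeta=1/(2\kappa\bar m^3)$.

$\bullet$ \underline{\textit{Thinning:}}
If $\beta_i\ge\zeta$, let $\beta_i'=\beta_i$. Otherwise, independently let $\beta_i'=\zeta$ with probability $\beta_i/\zeta$, and $\beta_i'=0$ with the remaining probability. The induced weights $a_i'$ satisfy $\E a_i'=a_i$. Let $\overline\bg_i$ and $\overline\bg_i'$ be the running averages of $\bg_1,\dots,\bg_i$ under the two rules. Then
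\[
\overline\bg_i'-\overline\bg_i=(1-\beta_i)(\overline\bg_{i-1}'-\overline\bg_{i-1})
+(\beta_i'-\beta_i)(\bg_i-\overline\bg_{i-1}').
\]
The last term has conditional mean zero and second moment at most $16\kappa\zeta\beta_i$. By induction,
\begin{equation}
\E\|\overline\bg_i'-\overline\bg_i\|^2\le16\kappa\zeta.
\label{eq:thin}
\end{equation}

$\bullet$ \underline{\textit{Rounding:}}
Run the reservoir with the coefficients $\beta_i'$, skipping arrivals with $\beta_i'=0$. After each remaining arrival and its moves, round every weight down to a multiple of $1/Q$, where $Q=\lceil\bar m/\zeta^2\rceil$. Each slot needs one such weight and a pointer to a retained loss, with respect to a fixed total order on losses. This takes at most $NS_0$ bits. Every agent outputs the minimizer of $\sum_ib_i\ell_i$.

Let $r_i\ge0$ record the weight removed from sample $i$ by rounding, shrunk at each arrival like the other weights. A rounding removes at most $\zeta^2$ in total, and it follows a shrinkage with coefficient at least $\zeta$. Hence $\sum_ir_i\le\zeta$ at all times, and $\sum_ib_i\ge1-\zeta\ge1/2$.

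$\bullet$ \underline{\textit{The error:}}
Condition on the $\beta_i'$, and write $\bar\rho=\rho(\bar m/\Gamma)\ge1/\bar m$. The quantities $\Delta_i=b_i+r_i-a_i'$ are unchanged by rounding, and otherwise evolve as in the proof of Proposition~\ref{prop:reservoir}. Thus $\E\Delta_i=0$ and $\E\|\sum_i\Delta_i\bg_i\|^2\le c\bar\rho^2\sum_iV_i\,\E\Delta_i^2$. From $0\le b_i\le\tau+a_i'$ and $a_i'-\zeta\le\E b_i\le a_i'$, we obtain
\[
\E(b_i-a_i')^2\le\tau\E b_i+a_i'(a_i'-\E b_i)\le2\tau a_i'.
\]
Consequently, $\sum_iV_i\,\E\Delta_i^2\le4\tau\sum_ia_i'V_i+6\kappa\zeta^2$. Now average over the $\beta_i'$, write $b_i=\Delta_i-r_i+a_i'$, and use \eqref{eq:thin}:
\[
\E\Big\|\sum_ib_i\bg_i\Big\|^2
\le c\big(\bar\rho^2(\tau+\kappa\zeta^2)+\kappa\zeta^2+\kappa\zeta\big)
\le\frac{c\bar\rho^2}{\bar m}.
\]
The function $\sum_ib_i\ell_i$ is $1/(2\kappa)$-strongly convex. Hence $\mathrm{TE}(t)\le2\kappa\sqrt N\|\sum_ib_i\bg_i\|$, which gives the claim.
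\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
Normalize and serialize the stream as in the previous proof. Put $B=NS$ and $h=c_3\sqrt\kappa\,(\log(2B\kappa)/B)^{1/d}$, where $c_3$ is a large universal constant. If $h\ge\sqrt\kappa$, Theorem~\ref{thm:upper} suffices. Otherwise, let $\mathcal Z$ be an $h$-net in the ball of radius $\sqrt\kappa$, with $|\mathcal Z|\le(3\sqrt\kappa/h)^d$. In particular, $d|\mathcal Z|\le B$.

For each $\bz\in\mathcal Z$, maintain an estimate $\bg(\bz)$ of $\nabla\overline F_t(\bz)$ by the thinned running average, now with $\zeta=1/(64B^4)$. Round its coordinates to multiples of $\zeta^2$ after each arrival that is not skipped. The accumulated rounding error is at most $\zeta$ per coordinate. Let $\Delta=\max_{\bz}\|\bg(\bz)-\nabla\overline F_t(\bz)\|$. The bound \eqref{eq:thin} applies at each $\bz$, so
\[
\E\Delta^2\le32\kappa\zeta B+2B\zeta^2\le\kappa/B^3\le h^2/\bar m.
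\]
The table takes at most $c\,d|\mathcal Z|\log(2B\kappa)\le B/2$ bits.

Independently of the table and of each other, the $\bar m$ slots are overwritten by arrival $i$ with probability $\beta_i$. They then hold independent draws from the weighted history, and their pointers fit in $B/2$ bits. Let $\widehat F$ be the average of these losses. Choose $\bz\in\mathcal Z$ minimizing $\|\bg(\bz)\|$, and output the minimizer of $\widehat F(\bw)+(\bg(\bz)-\nabla\widehat F(\bz))^\top\bw$.

Comparison with the net point nearest to $\overline\bw_t^*$ gives $\|\nabla\overline F_t(\bz)\|\le h+2\Delta$, and so $\|\bz-\overline\bw_t^*\|\le\kappa(h+2\Delta)$. Given the table, the gradient of the corrected objective at $\overline\bw_t^*$ has mean of norm at most $\Delta$ and variance at most $\|\bz-\overline\bw_t^*\|^2/\bar m$. Strong convexity yields $\RTE(t)\le c\kappa^2h/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dgd}]
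Take $L=C=1$. We first recall from \cite{source} why $\widetilde\sw_t^\top\nabla\overline f_t(\widetilde\sw_t)\le0$. For DGD, this quantity equals $-\widetilde\sw_t^\top(\mat I-\overline{\mat M})\widetilde\sw_t/\eta$. For diffusion, put $\su=\widetilde\sw_t-\eta\nabla\overline f_t(\widetilde\sw_t)$. Then $\widetilde\sw_t=\overline{\mat M}\su$, and the quantity equals $\su^\top(\overline{\mat M}^2-\overline{\mat M})\su/\eta$, which is nonpositive when $\mat M\succeq0$. In both cases, the blocks $\widetilde\bw_{n,t}$ of $\widetilde\sw_t$ satisfy
\[
\sum_n\sum_ia_i(t)V_{\ell_{n,i}}(\widetilde\bw_{n,t})\le N.
\]
By \eqref{eq:V}, this also gives $\|\widetilde\sw_t\|\le\sqrt{N\kappa}$.

Let $\se_t=\nabla\widehat f_t(\widetilde\sw_t)-\nabla\overline f_t(\widetilde\sw_t)$. The point $\widetilde\sw_t$ is deterministic, so the blocks of $\se_t$ are independent. By Proposition~\ref{prop:reservoir}, they have mean zero and $\E\|\se_t\|^2\le N\mu^2\varepsilon_m^2$. Split $\se_t=\se_t^\parallel+\se_t^\perp$, where $\se_t^\parallel$ is the projection onto the consensus subspace. Independence gives $\E\|\se_t^\parallel\|^2=\E\|\se_t\|^2/N\le\mu^2\varepsilon_m^2$.

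For the analysis, introduce a vector $\sv$ that starts at zero. At every inner iteration of time $t$, update it by $\sv^+=\overline{\mat M}\sv-\eta\overline{\mat Z}\se_t^\perp$. It remains orthogonal to the consensus subspace, and hence
\[
(\E\|\sv\|^2)^{1/2}\le\xi\triangleq\frac{\eta\sqrt N\mu\varepsilon_m}{1-\lambda_*}.
\]
Using $\sw^+=\widehat\phi_t(\sw)$ and $\widetilde\sw_t=\widehat\phi_t(\widetilde\sw_t)+\eta\overline{\mat Z}\se_t$, we find
\[
\sw^+-\sv^+-\widetilde\sw_t
=\widehat\phi_t(\sw-\sv)-\widehat\phi_t(\widetilde\sw_t)
+\eta\overline{\mat Z}\big(\nabla\widehat f_t(\sw-\sv)-\nabla\widehat f_t(\sw)-\se_t^\parallel\big).
\]
Let $D$ denote the root-mean-square norm of $\sw-\sv-\widetilde\sw_t$. Contraction, smoothness and Minkowski's inequality give
\[
D^+\le(1-\eta\mu)D+\eta\mu(\varepsilon_m+\kappa\xi).
\]
When time advances, $D$ increases by at most $\|\widetilde\sw_{t+1}-\widetilde\sw_t\|$. Unrolling shows that, at the end of time $t$, $D$ is at most the first two terms of $\mathcal B(t)$ plus $\varepsilon_m+\kappa\xi$. Adding back $\sv$ and the bias yields $\RTE(t)\le\mathcal B(t)+\varepsilon_m+2\kappa\xi$, as claimed.
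\end{proof}

\end{document}
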